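# Competing with Random Search: Minimax Regret of Multi-Agent Architecture Search with Additive Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent neural architecture search, each of $N$ agents picks one of $K$ operations, and only the loss of the whole architecture is observed. The $O(N\sqrt{TK\log K})$ regret bound of MANAS becomes vacuous in large networks. We ask how much better one can do against the standard empirical baseline, random search, modelled as the best in hindsight of $M$ uniformly random architectures. For additive losses in $[0,1]$ chosen by an adaptive adversary, we determine the minimax expected regret up to universal constants, for all known $N$, $K$, $M$ and horizons $T$. It is

$$\min\Big\{T,\ \sqrt{NKT\Lambda},\ \Lambda^{1/2}\big(K+\log(1+N/\sqrt T)\big)^{1/4}T^{3/4}\Big\},\qquad \Lambda=\log\min\{M,K^N\}.$$

Thus, once $N\ge\sqrt T$, even the better of two random architectures forces regret $\Omega(T^{3/4})$. For oblivious adversaries we prove instead a bound $O(\sqrt{KT}\,\Lambda)$, which does not grow with $N$ at a fixed budget $M$. Capped at $T$, it is optimal within a factor $O(\log K)$ when $M\ge K$. These upper bounds are attained by agents that do not communicate, and the lower bounds hold for centralised learners.

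## 1 Introduction

Neural architecture search (NAS) selects an operation for every edge of a computation graph. Lopes et al. [1] treat it as an adversarial bandit problem with one agent per edge. The adversary stands for the shared network weights, which are trained on previously sampled architectures and so change the losses in response to the search. Their algorithm MANAS runs EXP3 on each edge. They bound the sum of the agents' regrets by $O(N\sqrt{TK\log K})$, and show that for additive losses the regret against the best architecture is such a sum.

This bound needs a long horizon. For their largest search space, with $N=280$ and $K=8$, the expression exceeds $T$ until $T\approx1.3\cdot10^6$. The factor $N$ cannot be removed while the comparator is the best architecture [5, 6].

In experiments, however, the comparator is different. Random search is a strong baseline for NAS [2, 3], and comparing with it is a main theme of [1]. A random search with budget $M$ selects only $\log M$ nats of information, however large the network. One might therefore hope to match it with regret of order $\sqrt T$ and no dependence on $N$. For additive losses, we show that this is possible when the losses are fixed in advance and impossible when they may react to the search.

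Our contributions, all for additive losses in $[0,1]$, are:

1. A lower bound for adaptive adversaries at every $N,K,M,T$. It comes from an adversary that subtracts from the loss everything the learner has inferred.
2. A matching decentralised algorithm, in which an agent stays close to uniform sampling until it has evidence that its edge matters.
3. For oblivious adversaries, a decentralised algorithm with regret at most $36\sqrt{KT}\log M+\sqrt{T/K}$ for every $N$, and a lower bound that determines the minimax rate for each fixed $K$.

## 2 Related work

The additive model is the multi-task bandit of Cesa-Bianchi and Lugosi [4]. Against the best architecture, Cohen et al. [5] and Ito et al. [6] established the lower bound $\Omega(N\sqrt{KT})$ for long horizons, the former up to logarithms. Maiti et al. [7] analyse independent copies of EXP3-IX [8, 9] against adaptive adversaries. Our upper bound $\sqrt{NKT\Lambda}$ is a routine refinement of that approach, included for completeness.

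The closest lower bound is due to Bacchiocchi et al. [10], who determine the regret of $m$-set bandits against adaptive adversaries at long horizons. Their result includes $\Omega(\sqrt{KT\log K})$ for $K$ arms, which is our case $N=1$, $M=\infty$. Step 2 of our Proposition 5 uses a single-arm change of measure of the same kind as theirs. All these works compare with the best action, and their lower bounds do not apply to the weaker comparator studied here.

Regret against random search is a form of quantile regret, which is well understood with full information [11, 12]. Regret against the average expert was studied by Even-Dar et al. [13]. With bandit feedback, the usual device is to subsample the arms, as in [14]. Running EXP3 [15] on $M$ random architectures gives $O(\sqrt{MT\log M})$ against oblivious adversaries. We make the dependence on $M$ logarithmic, at the price of a factor $\sqrt K$. Subsampling fails against adaptive adversaries, which can penalise the learner's sample. We know of no earlier determination of the minimax rate in that case.

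## 3 Preliminary: Additive Architecture Search

An architecture is a vector $a\in[K]^N$, with $N\ge1$ and $K\ge2$. In each round $t=1,\dots,T$, the adversary chooses a loss

$$\mathcal L_t(a)=\sum_{i=1}^N\beta_t^i(a^i),\qquad \mathcal L_t(a)\in[0,1]\ \text{ for all }a.$$

Simultaneously the learner samples $a_t$, and it then observes only $y_t=\mathcal L_t(a_t)$. This is the linear model of [1]. An *oblivious* adversary fixes all losses in advance. An *adaptive* adversary may use $a_1,\dots,a_{t-1}$, but not $a_t$.

We write $\upsilon$ for the uniform distribution on $[K]$, $D(\cdot\|\cdot)$ for relative entropy, and $D(u)=D(u\|\upsilon)$. Logarithms are natural, and $c,C$ denote positive universal constants. The range of edge $i$ is $\omega_t^i=\max_k\beta_t^i(k)-\min_k\beta_t^i(k)$. Boundedness of the loss gives

$$\sum_i\omega_t^i\le1. \tag{1}$$

## 4 Online Multi-agent Learning against Random Search

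**The baseline.** Let $B=\sum_t\mathcal L_t$. For an integer $M\ge2$, let $A^1,\dots,A^M$ be independent uniform architectures, independent of the interaction. Define

$$\mathrm{RS}_M(B)=\mathbb E_{A}\min_{j\le M}B(A^j),\qquad \mathcal R=\mathbb E\Big[\sum_{t=1}^Ty_t-\mathrm{RS}_M(B)\Big].$$

We also allow $M=\infty$, with $\mathrm{RS}_\infty(B)=\min_aB(a)$. Let $\mathcal R^{\rm ad}$ and $\mathcal R^{\rm ob}$ be the minimax values of $\mathcal R$ against adaptive and oblivious adversaries. The learner knows $N,K,M,T$ and may be centralised.

**Minimax regret.** Put

$$\Lambda=\log\min\{M,K^N\},\qquad H=K+\log(1+N/\sqrt T),\qquad K_0=\min\{M,K\}.$$

**Theorem 1.** *For additive losses in $[0,1]$ and all $N,T\ge1$, $K\ge2$ and $2\le M\le\infty$,*

$$\mathcal R^{\rm ad}=\Theta\Big(\min\big\{T,\ \sqrt{NKT\Lambda},\ \Lambda^{1/2}H^{1/4}T^{3/4}\big\}\Big),$$

*with universal implied constants.*

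**Theorem 2.** *Under the same assumptions,*

$$c\min\Big\{T,\ \frac{\Lambda\sqrt{K_0T}}{\log K_0}\Big\}\le\mathcal R^{\rm ob}\le C\min\big\{T,\ \Lambda\sqrt{K_0T}\big\}.$$

Both lower bounds use only losses with values in $\{0,1\}$. For fixed $K$ and fixed finite $M$, the theorems give the following orders.

| Number of agents | Oblivious | Adaptive |
|---|---|---|
| $N\le\sqrt T$ | $\sqrt T$ | $\sqrt{NT}$ |
| $\sqrt T\le N\le e^T$ | $\sqrt T$ | $T^{3/4}\log^{1/4}(2N/\sqrt T)$ |
| $N\ge e^T$ | $\sqrt T$ | $T$ |

## 5 Decentralised Implementations

Agent $i$ starts from $\pi_1^i=\upsilon$ and samples $a_t^i\sim\pi_t^i$ independently of the others. It sees only $a_t^i$ and $y_t$. The usual bandit analysis charges every agent for estimation noise, even on an edge that does not affect the loss. We need to avoid paying this charge $N$ times.

### 5.1 Adaptive adversaries

**Implicit exploration.** An *IX step* [8, 9] with rate $\eta$, on a closed convex set $\mathcal P$ of distributions containing $\upsilon$, is

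$$\text{Credit assignment:}\quad\hat\lambda_t^i(k)=\frac{y_t\mathbf 1\{a_t^i=k\}}{\pi_t^i(k)+\eta},$$

$$\text{Sampling policy:}\quad\pi_{t+1}^i=\arg\min_{p\in\mathcal P}\big\{\eta\langle p,\hat\lambda_t^i\rangle+D(p\|\pi_t^i)\big\}.$$

**Proposition 1.** *If all agents take IX steps on the full simplex with $\eta=\sqrt{\Lambda/(NKT)}$, then $\mathcal R\le4\sqrt{NKT\Lambda}$ against every adaptive adversary.*

**Probation.** Set

$$\tau=11\sqrt{TH},\qquad\eta=\sqrt{\Lambda/(\tau T)},\qquad\rho=\eta\tau.$$

Every agent begins *on probation*, taking IX steps on $\mathcal P_0=\{p:\min_kp(k)\ge1/(2K)\}$. The first time a step produces a policy $p$ with $D(\upsilon\|p)>\rho^2$, the agent is *promoted*. It resets its policy to $\upsilon$ and from then on takes IX steps on the full simplex.

**Proposition 2.** *With probation, $\mathcal R\le62\sqrt{\Lambda\tau T}$ against every adaptive adversary.*

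By (1), only $O(T/\tau)$ edges can accumulate a total range of order $\tau$. Agents on the other edges are unlikely to be promoted, and while on probation they lose little relative to uniform sampling. The proofs are in Appendix B.1. Together with $\mathcal R\le T$, they give the upper bound of Theorem 1.

### 5.2 Oblivious adversaries

**Reinforcement with mixing.** We combine the learning rule of Cross [16] with fixed-share mixing [17]. Let $e_k$ be the $k$th unit vector, $\eta=1/(16\sqrt{KT})$ and $\alpha=1/(2T)$:

$$\text{Credit assignment:}\quad\tilde\pi_t^i=\pi_t^i+\eta(1-y_t)(e_{a_t^i}-\pi_t^i),$$

$$\text{Sampling policy:}\quad\pi_{t+1}^i=(1-\alpha)\tilde\pi_t^i+\alpha\upsilon.$$

**Proposition 3.** *For every fixed sequence of additive losses in $[0,1]$, every agent $i$ and every distribution $u$ on $[K]$,*

$$\mathbb E\sum_t\langle\pi_t^i-u,\beta_t^i\rangle\le36\sqrt{KT}\,D(u)+\frac1{\sqrt{KT}}\sum_t(\omega_t^i)^2.$$

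*Consequently $\mathcal R\le36\Lambda\sqrt{KT}+\sqrt{T/K}$ against every oblivious adversary.*

This is the bound that full-information exponential weights would have at a learning rate of order $1/\sqrt{KT}$. The proof, in Appendix B.2, replaces $u$ by a random comparator that has mean $u$ and is driven by the same noise as the agent.

For $M\ge K$, Proposition 3 gives the upper bound of Theorem 2. For $M<K$, a centralised learner runs EXP3 on $M$ random architectures. Its regret is $O(\sqrt{MT\log M})$ [15], which is $O(\Lambda\sqrt{K_0T})$.

## 6 Hard Instances

**Binary losses.** Every additive $f:[K]^N\to[0,1]$ is the mean of a random additive loss with values in $\{0,1\}$. To see this, write $f(a)=f_0+\sum_if^i(a^i)$ with $\min f^i=0$. Place disjoint intervals of lengths $f_0,\max f^1,\dots,\max f^N$ in $[0,1)$, and draw $U$ uniformly. The loss of $a$ is one if $U$ lies in the first interval, or in the initial segment of length $f^i(a^i)$ of the interval of some edge $i$. Otherwise it is zero. All our adversaries use this construction with a fresh $U$ in each round, so we specify only their mean losses $f_t$.

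**The centring adversary.** The adversary draws a hidden parameter $S$ from a finite prior. This determines additive functions $\theta_t^S$ with $|\theta_t^S|\le1/8$. Given the history $h_t=(a_s,y_s)_{s<t}$, it uses

$$f_t=\tfrac12+\theta_t^S-\hat\theta_t,\qquad\hat\theta_t=\mathbb E[\theta_t^S\mid h_t]. \tag{2}$$

The definition is recursive, since the posterior at time $t$ involves only the Bernoulli likelihoods of earlier rounds. The learner's sampling probabilities cancel in Bayes' rule. Hence $\hat\theta_t$ is a fixed function of $h_t$, the same for all learners.

Given $h_t$, the action $a_t$ is independent of $S$. So **every learner has expected total loss exactly $T/2$**. Random search selects its candidate in hindsight, and profits from the part of $\theta^S$ that the learner has not inferred.

**Proposition 4.** *For every integer $1\le n\le N$ and finite $M\ge2$,*

$$\mathcal R^{\rm ad}\ge cT\min\big\{n,\sqrt{n\log M}\big\}\min\Big\{\frac1n,\sqrt{\frac{K+\log(N/n)}T}\Big\}.$$

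For example, hide effects of order $1/\sqrt T$ on $\sqrt T$ edges. A constant fraction of each effect remains unknown throughout. The cumulative loss of a random architecture then fluctuates by order $T^{3/4}$, and the better of two candidates gains that much.

When $\Lambda\gg N$, random search can also find rare operations on every edge. A second construction covers this regime.

**Proposition 5.** *There is a universal $J_0$ such that, if $M$ is finite and an integer $J\ge J_0$ satisfies $5JN\le\Lambda$ and $N^2KJ\le T$, then $\mathcal R^{\rm ad}\ge cN\sqrt{KJT}$.*

Appendix C proves both propositions and the lower bounds of both theorems.

## 7 Discussion

**On the MANAS bound.** For $M=\infty$, the third term in Theorem 1 is at least a constant times the geometric mean of the other two. The rate is then $\min\{T,N\sqrt{TK\log K}\}$. So the expression in [1] cannot be improved, even in its logarithm, as a bound on expected regret in hindsight against adaptive adversaries.

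**The value of $T$ rounds.** Fix $K$ and take $N=\lceil\sqrt T\rceil$. The minimax regret per round has order $\min\{1,(\log M)/\sqrt T\}$ for oblivious adversaries, and the square root of this for adaptive ones. In both cases, vanishing regret per round is achievable exactly when $\log M=o(\sqrt T)$.

**On the dependence on $N$.** For fixed $K$ and $\sqrt T\le N\le e^T$, the quantity $\sqrt{H/T}$ has the order of the minimax squared error for estimating a vector in an $\ell_1$ ball at noise level $1/\sqrt T$ [18]. Here (1) supplies the $\ell_1$ constraint, and the adversary (2) turns estimation error into regret.

**Limitations.** The upper bounds require additivity. The lower bounds concern the adversarial model, and we do not claim that training a real network produces (2). The baseline is idealised, in that every candidate is scored on all $T$ losses. Theorem 2 leaves a factor $\log K_0$ open.

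## 8 Conclusions

For additive losses and adaptive adversaries, we determined the minimax regret against random search up to universal constants, and showed that agents need no communication to attain it. For oblivious adversaries, we showed that the regret at a fixed budget is bounded independently of the number of agents. In this model, the cost of network size in competing with random search comes from the reaction of the losses to the search.

## A Factorizing the Regret against Random Search

**Standard inequalities.** We use the variational inequality for relative entropy and Pinsker's inequality:

$$\langle u,x\rangle\le D(u\|p)+\log\langle p,e^x\rangle, \tag{3}$$

$$|\langle u-p,x\rangle|\le(\max x-\min x)\sqrt{D(u\|p)/2}. \tag{4}$$

For $x\ge0$ and $y>0$ we also have

$$\phi(x,y):=x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2. \tag{5}$$

Freedman's inequality [19] concerns a martingale started at zero, with increments bounded by $b$ in absolute value and total conditional variance at most $v$. It reaches $x>0$ with probability at most $\exp(-x^2/(2v+2bx))$.

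**Factorization.** Given the losses, let $u^i$ be the $i$th marginal of the law of the winning candidate, with ties broken by index. For $M=\infty$, use a minimiser of $B$. The winner's law gives each architecture mass at most $\min\{1,MK^{-N}\}$. Its relative entropy to the uniform law is therefore at most $\Lambda$. Subadditivity of entropy and additivity of the loss give

$$\sum_iD(u^i)\le\Lambda,\qquad\mathcal R=\mathbb E\sum_i\sum_t\langle\pi_t^i-u^i,\beta_t^i\rangle. \tag{6}$$

Against an adaptive adversary, $u^i$ depends on the whole interaction.

**The view of one agent.** In Appendix B we fix $i$ and drop it from the notation. Let $\mathcal G_t$ be generated by the past, by $\mathcal L_t$, and by the other agents' current operations $a_t^{-i}$. Write $\mathbb E_t$ for conditional expectation given $\mathcal G_t$. The vector $\lambda_t(k)=\mathcal L_t(k,a_t^{-i})$ is $\mathcal G_t$-measurable, lies in $[0,1]^K$, and differs from $\beta_t$ by a constant. Given $\mathcal G_t$, the agent draws $a\sim\pi_t$ and observes $\lambda_t(a)$.

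## B Theoretical Guarantees

### B.1 Adaptive adversaries

An IX step is an exponential update followed by an entropic projection. The Pythagorean inequality and $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give, for every $u\in\mathcal P$,

$$D(u\|\pi_{t+1})\le D(u\|\pi_t)+\eta\langle u-\pi_t,\hat\lambda_t\rangle+\tfrac{\eta^2}2\langle\pi_t,\hat\lambda_t^2\rangle. \tag{7}$$

Here $\pi_{t+1}$ is the policy before any reset. The definition of $\hat\lambda_t$ gives

$$\mathbb E_t\hat\lambda_t\le\lambda_t,\qquad\mathbb E_t\langle\pi_t,\lambda_t-\hat\lambda_t\rangle\le\eta K,\qquad\mathbb E_t\langle\pi_t,\hat\lambda_t^2\rangle\le K. \tag{8}$$

**Lemma 1.** *Let $\mathcal I$ be a random interval of rounds with $\{t\in\mathcal I\}\in\mathcal G_t$, during which the agent takes consecutive IX steps on $\mathcal P$. Let $\sigma$ be its first round. There is a random variable $W$ with $\mathbb EW\le\frac32\eta K\,\mathbb E|\mathcal I|$ such that, simultaneously for all $u\in\mathcal P$,*

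$$\sum_{t\in\mathcal I}\langle\pi_t-u,\beta_t\rangle\le\mathbf 1\{\mathcal I\ne\emptyset\}\frac{D(u\|\pi_\sigma)+D(u)}\eta+W.$$

*Proof.* Write each summand as

$$\langle\pi_t,\lambda_t-\hat\lambda_t\rangle+\langle\pi_t-u,\hat\lambda_t\rangle+\langle u,\hat\lambda_t-\lambda_t\rangle.$$

Apply (7) to the second terms and (3) to the sum of the third terms. This proves the inequality with

$$W=\sum_{t\in\mathcal I}\Big(\langle\pi_t,\lambda_t-\hat\lambda_t\rangle+\frac\eta2\langle\pi_t,\hat\lambda_t^2\rangle\Big)+\frac1\eta\log\Big\langle\upsilon,\exp\Big(\eta\sum_{t\in\mathcal I}(\hat\lambda_t-\lambda_t)\Big)\Big\rangle.$$

By (8), the first sum has mean at most $\frac32\eta K\,\mathbb E|\mathcal I|$.

For the last term we argue as in [9]. With $x=\eta\lambda_t(k)\mathbf 1\{a=k\}/\pi_t(k)$, we have $\eta\hat\lambda_t(k)\le x/(1+x)\le\log(1+x)$. Hence $\mathbb E_te^{\eta\hat\lambda_t(k)}\le e^{\eta\lambda_t(k)}$. Each coordinate of the exponential therefore has mean at most one. By Jensen's inequality, the last term has nonpositive mean. ∎

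*Proof of Proposition 1.* Take $\mathcal I=[T]$ and use (6). This gives $\mathcal R\le2\Lambda/\eta+\frac32\eta NKT$. ∎

*Proof of Proposition 2.* If $\eta T<1$, then $\sqrt{\Lambda\tau T}=\Lambda/\eta>T\log2$ and the claim is trivial. So assume $\eta T\ge1$.

Put $V_t=\sum_{s\le t}\omega_s$. Call the edge *heavy* if $V_T>\tau/4$, and *light* otherwise. By (1), at most $4T/\tau$ edges are heavy. Split the rounds into three consecutive, possibly empty intervals:

- $\mathcal I_1$ contains the probation rounds with $V_t\le\tau/4$.
- $\mathcal I_2$ contains the other probation rounds.
- $\mathcal I_3$ contains the rounds after promotion.

Membership of $t$ in each interval is $\mathcal G_t$-measurable.

On probation, $D(\upsilon\|\pi_t)\le\rho^2$ and $\upsilon/\pi_t\le2$. So (4) and (5) give

$$|\langle\pi_t-\upsilon,\beta_t\rangle|\le\rho\omega_t,\qquad\chi_t:=\sum_k\frac{(\upsilon(k)-\pi_t(k))^2}{\pi_t(k)}\le(1+\sqrt2)^2D(\upsilon\|\pi_t)\le6\rho^2. \tag{9}$$

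*Step 1: the edge is both light and promoted with probability at most $e^{-2H}$.* Let $\xi_t=\langle\upsilon-\pi_t,\hat\lambda_t\rangle$. On probation, $\pi_t\ge1/(2K)$, (8) and (9) imply

$$|\xi_t|\le1,\qquad\mathbb E_t\xi_t^2\le\chi_t\le6\rho^2,\qquad\mathbb E_t\xi_t\le\rho\omega_t+\eta K,\qquad\tfrac12\langle\pi_t,\hat\lambda_t^2\rangle\le K.$$

Let $Z_t$ be the sum of $\xi_s-\mathbb E_s\xi_s$ over $s\le t$ in $\mathcal I_1$. Suppose the edge is light and the agent is promoted after round $t$. Summing (7) with $u=\upsilon$ gives

$$\rho^2<\eta\rho\tau/4+2\eta^2KT+\eta Z_t\le\rho^2/2+\eta Z_t,$$

where we used $KT\le\tau^2/121$. Thus $Z_t>\rho\tau/2$. Since $\rho\tau=\rho^2/\eta\le\rho^2T$, Freedman's inequality bounds the probability of this by

$$\exp\Big(-\frac{\rho^2\tau^2/4}{12\rho^2T+2\rho\tau}\Big)\le e^{-\tau^2/(56T)}\le e^{-2H}.$$

*Step 2: regret on each interval.* The following bounds hold for all distributions $u$ simultaneously.

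Let $V'=\sum_{\mathcal I_1}\omega_t\le\min\{V_T,\tau/4\}$. By (9) and (4),

$$\sum_{\mathcal I_1}\langle\pi_t-u,\beta_t\rangle\le\rho V'+V'\sqrt{D(u)/2}\le\rho V'+\frac{\eta V'^2}8+\frac{D(u)}\eta\le2\rho V_T+\frac{D(u)}\eta.$$

The interval $\mathcal I_2$ is nonempty only if the edge is heavy. Put $u'=(u+\upsilon)/2\in\mathcal P_0$. Then $D(u')\le D(u)/2$ and $\pi_t-u=2(\pi_t-u')-(\pi_t-\upsilon)$. At the first round $\sigma$ of $\mathcal I_2$, (3) gives

$$D(u'\|\pi_\sigma)=D(u')+\langle u',\log(\upsilon/\pi_\sigma)\rangle\le2D(u')+\log(1+\chi_\sigma)\le D(u)+6\rho^2.$$

Lemma 1 and (9) now give

$$\sum_{\mathcal I_2}\langle\pi_t-u,\beta_t\rangle\le\rho V_T+\frac{3D(u)}\eta+12\rho\tau\mathbf 1\{\text{heavy}\}+2W_2,\qquad\mathbb EW_2\le\tfrac32\eta KT\,\mathbb P(\text{heavy}).$$

On $\mathcal I_3$, Lemma 1 bounds the regret by $2D(u)/\eta+W_3$. By Step 1,

$$\mathbb EW_3\le\tfrac32\eta KT\big(\mathbb P(\text{heavy})+e^{-2H}\big).$$

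*Step 3: summation.* We have $\eta KT\le\rho\tau/121$. Also $NKe^{-2H}\le\sqrt T$, because $e^H\ge\max\{K,N/\sqrt T\}$. Summing over agents with (1) and (6),

$$\mathcal R\le\frac{6\Lambda}\eta+3\rho T+13\rho\tau\cdot\frac{4T}\tau+\frac32\eta T^{3/2}\le\frac{6\Lambda}\eta+56\eta\tau T=62\sqrt{\Lambda\tau T}.\qquad∎$$

### B.2 Oblivious adversaries

*Proof of Proposition 3.* By continuity we may assume that $u$ has full support. Note that $\alpha=128\eta^2K$ and $\eta\le1/4$.

*Step 1: a random comparator.* Set $q_1=u$. In round $t$, abbreviate $p=\pi_t$, $\tilde p=\tilde\pi_t$, $q=q_t$ and $r=1-\lambda_t$. Let $z_k=q_k/p_k$ and $\zeta_k=\min\{z_k,1\}$. For the sampled operation $a$, define

$$X=r_a\zeta_a(e_a-q),\qquad\mu=\mathbb E_tX,\qquad\tilde q=q+\eta(X-\mu),\qquad q_{t+1}=(1-\alpha)\tilde q+\alpha u.$$

The coordinates of $X$ sum to zero. Moreover $X_k\ge-q_k$ and $\mu_k=p_kr_k\zeta_k-q_k\langle p,r\zeta\rangle\le q_k$. So $\tilde q$ and $q_{t+1}$ are distributions with full support. Since $\mathbb E_t\tilde q=q$, induction gives $\mathbb Eq_t=u$ for all $t$.

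Define $\Sigma_t=\sum_k(\sqrt{z_k}-1)^2$, and note that

$$G:=\sum_k\frac{(z_k-1)^2}{\max\{z_k,1\}}\le4\Sigma_t.$$

*Step 2: the reinforcement step.* Apply $x\log(x/y)\le x-y+(x-y)^2/y$ with $x=\tilde q_k$ and $y=z_k\tilde p_k\ge(1-\eta)q_k$. This gives

$$D(\tilde q\|\tilde p)\le\langle\tilde q,\log z\rangle+1-\langle z,\tilde p\rangle+\frac43\sum_k\frac{(\tilde q_k-z_k\tilde p_k)^2}{q_k}.$$

We have $\mathbb E_t\langle\tilde q,\log z\rangle=D(q\|p)$ and

$$1-\mathbb E_t\langle z,\tilde p\rangle=\eta\langle p-q,r\rangle=-\eta\langle p-q,\beta_t\rangle.$$

For the last sum, direct substitution gives

$$\frac{\tilde q_k-z_k\tilde p_k}\eta=-r_a(z_a-1)_+\mathbf 1\{a=k\}+r_aq_k(1-z_a)_+-\mu_k.$$

Square each of the three terms, divide by $q_k$, sum over $k$ and take $\mathbb E_t$. The first two terms together contribute at most

$$\sum_k\frac{(z_k-1)_+^2}{z_k}+\sum_kp_k(1-z_k)_+^2\le G.$$

For the third term,

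$$\mu_k/q_k=(r_k-\langle p,r\rangle)-r_k(1-1/z_k)_++\langle p,r(1-z)_+\rangle,$$

so $\sum_k\mu_k^2/q_k\le3\omega_t^2+3G$. The last sum therefore has conditional mean at most $3\eta^2(4G+3\omega_t^2)$. Altogether,

$$\mathbb E_tD(\tilde q\|\tilde p)\le D(q\|p)-\eta\langle p-q,\beta_t\rangle+64\eta^2\Sigma_t+12\eta^2\omega_t^2. \tag{10}$$

*Step 3: the mixing step.* Let $z'=q_{t+1}/\pi_{t+1}$. Expanding $\phi$ verifies the identity

$$(1-\alpha)D(\tilde q\|\tilde p)+\alpha D(u)-D(q_{t+1}\|\pi_{t+1})=(1-\alpha)\sum_k\phi(\tilde q_k,z'_k\tilde p_k)+\alpha\sum_k\phi(u_k,z'_k/K).$$

The first sum on the right is nonnegative. By (5), the second is at least

$$\frac1K\sum_k\big(\sqrt{Ku_k}-\sqrt{z'_k}\big)^2\ge\frac{\Sigma_{t+1}}{2K}-\frac1K\sum_k\big(\sqrt{Ku_k}-1\big)^2\ge\frac{\Sigma_{t+1}}{2K}-D(u).$$

Put $\Psi_t=D(q_t\|\pi_t)+64\eta^2\Sigma_t\ge0$. Since $\alpha/(2K)=64\eta^2$, we have shown $\Psi_{t+1}\le D(\tilde q\|\tilde p)+2\alpha D(u)$. With (10),

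$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\eta\langle\pi_t-q_t,\beta_t\rangle+2\alpha D(u)+12\eta^2\omega_t^2.$$

*Step 4: summation.* By (5), $\Sigma_1\le KD(u)$, so $\Psi_1\le\frac54D(u)$. Because $\beta_t$ is deterministic, $\mathbb E\langle q_t,\beta_t\rangle=\langle u,\beta_t\rangle$. This is the step that needs an oblivious adversary. Summing over $t$,

$$\mathbb E\sum_t\langle\pi_t-u,\beta_t\rangle\le\frac{9D(u)}{4\eta}+12\eta\sum_t\omega_t^2,$$

which implies the first claim. The second follows from (1) and (6), since the $u^i$ are deterministic. ∎

## C Lower Bounds

Regret is nondecreasing in $M$, and the claimed rates agree for $M=K^N$ and $M=\infty$. We therefore take $M$ finite.

### C.1 Two tools

**Lemma 2.** *Let $Z$ have mean zero, and let $E$ be an event with $\mathbb P(E)\ge1/M$. Independent copies of $Z$ satisfy $\mathbb E\max_{j\le M}Z^j\ge\frac12\mathbb E[Z\mid E]$.*

*Proof.* The left side is nonnegative, so assume $\mathbb E[Z\mid E]\ge0$. Select the first of the first $M-1$ copies on which $E$ occurs. One exists with probability at least $1-(1-1/M)^{M-1}\ge1/2$. If none exists, select the last copy, which has mean zero. ∎

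**Information.** Bernoulli laws with means $x,y\in[1/4,3/4]$ have relative entropy at most $6(x-y)^2$. Keep the maps $h_t\mapsto\hat\theta_t$ in (2) fixed. Let $P_\theta$ be the law of the transcript $h_{T+1}$ when the hidden sequence is replaced by any $\theta$ bounded by $1/8$. The chain rule gives

$$D(P_\theta\|P_{\theta'})\le6\,\mathbb E_\theta\sum_t\big(\theta_t(a_t)-\theta'_t(a_t)\big)^2. \tag{11}$$

Suppose $S=(S',S'')$ has independent components and $\theta'$ depends only on $S''$. Then mutual information satisfies

$$I(S';h_t)\le I(S';h_{T+1}\mid S'')\le\mathbb E\,D(P_{\theta^S}\|P_{\theta'}). \tag{12}$$

### C.2 Proof of Proposition 4

Let $m=\lfloor N/n\rfloor$, $d=\lfloor K/2\rfloor$ and

$$\Delta=\min\Big\{\frac1{8n},\ \frac1{16}\sqrt{\frac{d+\log m}T}\Big\}.$$

Form $n$ disjoint groups of $m$ edges. Independently for each group $g$, draw a matrix $S_g\in\mathbb R^{m\times d}$ as follows. One uniformly chosen row, belonging to the *active* edge, consists of independent uniform signs. All other rows are zero.

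A row $w$ defines a function on $[K]$ equal to $w_l$ at $2l-1$, to $-w_l$ at $2l$, and to zero at $K$ if $K$ is odd. Let $\theta^S(a)$ be $\Delta$ times the sum over edges of these functions at $a^i$. Then $|\theta^S|\le n\Delta\le1/8$. Use the adversary (2) with $\theta_t^S=\theta^S$.

*Step 1: the posterior captures at most half of the signal.* Put $\hat S_{g,t}=\mathbb E[S_g\mid h_t]$. We claim that

$$\mathbb E\langle S_g,\hat S_{g,t}\rangle\le d/2. \tag{13}$$

Apply (11) and (12), with $\theta'$ obtained by deleting group $g$. This gives

$$I:=I(S_g;h_t)\le6\Delta^2T\le(d+\log m)/40.$$

If $W$ lies in the convex hull of the possible values of $S_g$, the sup norms $w_1,\dots,w_m$ of its rows sum to at most one. By convexity, for $s>0$,

$$\mathbb Ee^{s\langle S_g,W\rangle}\le\frac1m\sum_i\cosh^d(sw_i)\le1+\frac{\cosh^ds-1}m.$$

Apply (3) to the posterior and the prior of $S_g$, with $W=\hat S_{g,t}$, and average over $h_t$:

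$$s\,\mathbb E\langle S_g,\hat S_{g,t}\rangle\le I+\log\Big(1+\frac{\cosh^ds-1}m\Big).$$

If $\log m\le4d$, take $s=1/2$. Both terms on the right are then at most $d/8$. Otherwise take $s=(\log m)/d$. The right side is then at most $(\log m)/32+\log2\le(\log m)/2$. In both cases (13) follows.

*Step 2: a good candidate.* Let $X_g^j\in\{-1,0,1\}$ be the contribution of group $g$ to $\theta^S(A^j)/\Delta$. These variables are i.i.d., symmetric and independent of $(S,h_t)$, with variance $2d/K\ge2/3$. Let $j^*$ be the first minimiser of $\sum_gX_g^j$, and put $\kappa=\mathbb E\max_j\sum_gX_g^j\ge0$. By symmetry, $\mathbb EX_g^{j^*}=-\kappa/n$.

Condition on $S$, $h_t$ and all the $X_g^j$. On an inactive edge, the operation of $A^{j^*}$ is uniform, so the function defined by any row has mean zero. On the active edge of group $g$, with sign row $\varepsilon$, the operation is uniform among those of value $X_g^{j^*}$. There the function defined by a row $w$ has mean $X_g^{j^*}\langle\varepsilon,w\rangle/d$.

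The variable $U$ of round $t$ is independent of $S$, $h_t$ and the candidates. Hence (13) gives

$$\mathbb E\mathcal L_t(A^{j^*})=\frac12-\frac{\kappa\Delta}n\sum_g\Big(1-\frac{\mathbb E\langle S_g,\hat S_{g,t}\rangle}d\Big)\le\frac12-\frac{\kappa\Delta}2.$$

The learner's expected loss is $T/2$, so $\mathcal R\ge\kappa\Delta T/2$.

*Step 3: the size of $\kappa$.* Split the groups into $b=\min\{n,\lfloor\log_2M\rfloor\}$ blocks, each of size at least $n/(2b)$. The sum $Y$ of the $X_g^1$ over a block of size $l$ is symmetric, with $\mathbb EY^2\ge2l/3$ and $\mathbb EY^4\le3l^2$. Hölder's inequality gives

$$\mathbb E[Y\mid Y\ge0]\ge\tfrac12\mathbb E|Y|\ge c\sqrt l.$$

All block sums are nonnegative with probability at least $2^{-b}\ge1/M$. Lemma 2 therefore gives $\kappa\ge c\sqrt{nb}$. Since $4(d+\log m)\ge K+\log(N/n)$, the proposition follows. ∎

### C.3 Proof of Proposition 5

We may assume that $J$ divides $T$. Otherwise use zero losses after round $J\lfloor T/J\rfloor$, which is at least $\max\{T/2,N^2KJ\}$. Split the rounds into $J$ equal blocks, and let $j(t)$ be the block of round $t$.

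Draw independent uniform signs $\varepsilon_{ikj}$, and use (2) with

$$\theta_t(a)=\Delta\sum_i\varepsilon_{i,a^i,j(t)},\qquad\Delta^2=\frac{KJ}{200T}.$$

The hypotheses give $N\Delta\le1/8$, $K\ge e^{5J}$ and $M\ge e^{5JN}$. Put $\hat\varepsilon_{ikt}=\mathbb E[\varepsilon_{ikj(t)}\mid h_t]$. The cumulative mean loss is

$$\bar B(a):=\sum_tf_t(a)=\frac T2+\Delta\sum_iX_i(a^i),\qquad X_i(k)=\sum_t(\varepsilon_{ikj(t)}-\hat\varepsilon_{ikt}).$$

Fix an edge $i$. Call operation $k$ *unnoticed* if $\frac1T\sum_t\hat\varepsilon_{ikt}\ge-\frac12$. Call it *good* if it is unnoticed and all its $J$ signs are $-1$. A good operation has $X_i(k)\le-T/2$.

*Step 1: most operations are unnoticed.* Let $n_{kj}$ count the plays of operation $k$ on edge $i$ in block $j$. Pinsker's inequality, (11) and (12) give

$$\mathbb E\hat\varepsilon_{ikt}^2\le2I(\varepsilon_{ikj(t)};h_t)\le12\Delta^2\,\mathbb En_{kj(t)}.$$

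The average over $k$ is at most $12\Delta^2T/(JK)=0.06$. By the inequalities of Jensen and Markov, a uniformly chosen operation is unnoticed with probability at least $0.76$.

*Step 2: many operations are good.* Let $\Gamma_i$ be the number of good operations, and put $\gamma=Ke^{-5J}\ge1$. We claim that $\mathbb P(\Gamma_i\ge\gamma)\ge1/2$. Suppose not.

Let $F_k$ be the event that $k$ is unnoticed and fewer than $\gamma$ of the other operations on this edge are good. By Step 1, $\frac1K\sum_k\mathbb P(F_k)\ge1/4$.

The event $F_k$ is determined by the transcript and the signs other than those of $(i,k)$. Let $P_k$ be the law of these data. Let $Q_k$ be their law conditional on all signs of $(i,k)$ being $-1$. Convexity and (11) give

$$\frac1K\sum_kD(P_k\|Q_k)\le\frac{24\Delta^2T}K=0.12J.$$

For any laws $P,Q$ and event $F$, data processing gives $D(P\|Q)\ge P(F)\log(1/Q(F))-\log2$. Apply this with a uniform index $k$ adjoined to the data. We obtain

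$$\frac1K\sum_kQ_k(F_k)\ge\frac1{16}e^{-0.48J}.$$

On the other hand,

$$2^{-J}\sum_kQ_k(F_k)=\sum_k\mathbb P(F_k\text{ and }k\text{ is good})=\mathbb E\big[\Gamma_i\mathbf 1\{\Gamma_i<\gamma+1\}\big]\le2Ke^{-5J}.$$

Together these imply $5J\le\log32+(0.48+\log2)J$, which is false for $J\ge1$. This proves the claim.

*Step 3: random search finds them.* Let $\bar X_i=\frac1K\sum_kX_i(k)$. Its $t$th summand is the error of the posterior mean of $\frac1K\sum_k\varepsilon_{ikj(t)}$. That error has mean zero and variance at most $1/K$. Hence $\mathbb E\bar X_i=0$ and $\mathbb E|\bar X_i|\le T/\sqrt K\le T/12$.

Condition on the signs and the transcript. A uniform architecture $A$ is good on every edge with $\Gamma_i\ge\gamma$ with probability at least $e^{-5JN}\ge1/M$. Apply Lemma 2 to this event and to $Z=T/2+\Delta\sum_i\bar X_i-\bar B(A)$. Taking expectations,

$$\frac T2-\mathbb E\,\mathrm{RS}_M(\bar B)\ge\frac\Delta2\sum_i\mathbb E\Big[\mathbf 1\{\Gamma_i\ge\gamma\}\Big(\frac T2+\bar X_i\Big)\Big]\ge\frac{\Delta NT}{12}.$$

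For each $a$, the difference $B(a)-\bar B(a)$ is a sum of $T$ conditionally centred Bernoulli variables. Hoeffding's lemma and the maximal inequality over $K^N$ architectures give

$$\mathbb E\max_a\big(B(a)-\bar B(a)\big)\le\sqrt{TN(\log K)/2}\le N\sqrt{KT}.$$

Therefore $\mathcal R\ge N\sqrt{KT}\big(\frac1{12}\sqrt{J/200}-1\big)$. This proves the proposition for a large enough $J_0$. ∎

### C.4 The lower bound of Theorem 1

Let $n_0=\lceil\sqrt{T/H}\rceil\le2\sqrt T$.

*Case $N\ge n_0$.* We have $1+N/\sqrt T\le3N/n_0$, so $K+\log(N/n_0)\ge H/2\ge T/(2n_0^2)$. Proposition 4 with $n=n_0$ gives

$$\mathcal R^{\rm ad}\ge cT\min\{1,\sqrt{\Lambda/n_0}\}.$$

If $n_0=1$, this has order $T$. Otherwise $n_0\le2\sqrt{T/H}$, and it is at least $c\min\{T,\Lambda^{1/2}H^{1/4}T^{3/4}\}$.

*Case $N<n_0$.* Now $N^2K\le T$. Proposition 4 with $n=N$ gives

$$\mathcal R^{\rm ad}\ge c\sqrt{KT}\min\{N,\sqrt{N\Lambda}\}.$$

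This suffices if $\Lambda\le N$. Otherwise it reads $\mathcal R^{\rm ad}\ge cN\sqrt{KT}$. Put $J=\lfloor\min\{\Lambda/(5N),\,T/(N^2K)\}\rfloor$, so that

$$\min\{T,\sqrt{NKT\Lambda}\}\le N\sqrt{5KT(J+1)}.$$

If $J<J_0$, the bound $cN\sqrt{KT}$ suffices. If $J\ge J_0$, apply Proposition 5. ∎

### C.5 The lower bound of Theorem 2

This follows the standard argument of [15], applied edge by edge as in [5, 6]. Put

$$n=\lfloor\Lambda/\log K_0\rfloor\in[1,N],\qquad\Delta=\min\Big\{\frac1{4n},\ \frac1{64}\sqrt{\frac{K_0}T}\Big\}.$$

Choose $K_0$ disjoint classes of $\lfloor K/K_0\rfloor$ operations each. On each of the first $n$ edges, independently mark a uniformly random class. The mean loss of an architecture is $1/2$ minus $\Delta$ times its number of marked operations. The binary losses are drawn in advance, so this adversary is oblivious.

Fix one of these edges and the marks on the others. Let $\varphi_l$ be the fraction of rounds in which class $l$ is played on this edge. Let $\mathbb E_l$ refer to the instance in which class $l$ is marked, and $\mathbb E_0$ to the instance with no mark on this edge. The chain rule and (4) give

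$$\mathbb E_l\varphi_l\le\mathbb E_0\varphi_l+\sqrt{3\Delta^2T\,\mathbb E_0\varphi_l}.$$

Averaging over $l$, the learner's expected fraction of marked plays is at most $1/K_0+\sqrt{3\Delta^2T/K_0}\le1/K_0+1/36$.

If $K_0=K$, then $K^n\le M$. Apply Lemma 2 to the event that all $n$ operations are marked. The best candidate then has at least $n(1/K_0+1/4)$ marked operations in expectation.

If $K_0=M<K$, then $n=1$, and each class has density at least $1/(2K_0-1)$. Some candidate is marked with probability at least

$$1-\Big(1-\frac1{2K_0-1}\Big)^{K_0}\ge\frac1{K_0}+\frac1{18}.$$

Indeed, the left side equals $5/9$ for $K_0=2$ and always exceeds $1-e^{-1/2}>7/18$.

In both cases $\mathcal R\ge n\Delta T/36\ge c\min\{T,n\sqrt{K_0T}\}$. Since $n\ge\Lambda/(2\log K_0)$, the bound follows. ∎
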